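# Closing the condition number and step size gaps of SGD without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly convex quadratic that is the mean of $n$ smooth convex functions, $T$ iterations of SGD without replacement (SGDo) reach an error of order $1/T^2+n^2/T^3$. The best known dependence on the condition number $\kappa$ is $\min\{1/T,\ \kappa/T^2+\kappa^2n^2/T^3\}$. It is known only for commuting components, and no constant step size can improve it. We show that a decaying schedule attains $O(\kappa/T^2+n^2/T^3)$, without commutativity and without logarithmic factors in the rate. Thus, when $n\ge\kappa$, SGDo overtakes SGD with replacement after logarithmically many epochs, rather than order $\kappa$. We prove that this rate is optimal among all schedules with steps at most $2/L$, where $L$ is the smoothness constant. For general smooth strongly convex sums, we prove a lower bound of $\Omega(\min\{1/T,\ \kappa n/T^2\})$ for every nonnegative schedule. Earlier lower bounds of this order require a constant step size.

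## 1 Introduction

Stochastic gradient descent minimizes a finite sum $F=\frac1n\sum_{i=1}^n f_i$ through the updates
$$x_t=x_{t-1}-\alpha_t\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,T.$$
In SGD without replacement, the run consists of $K=T/n$ epochs, each of which visits the components in a fresh uniformly random order. If the indices are instead drawn independently, the error on strongly convex problems is of order $1/T$.

Rajput, Gupta and Papailiopoulos [17] determined how much SGDo gains in terms of $n$ and $T$. For quadratic $F$ they proved the rate $\tilde O(1/T^2+n^2/T^3)$, matching a lower bound of Safran and Shamir [18]. For general smooth sums they proved a lower bound of $\Omega(n/T^2)$, matching the upper bound of [15].

Later work addressed the condition number $\kappa$. Safran and Shamir [19] found the optimal constant-step rate for commuting quadratics, which is no better than $1/T$ until $K\gtrsim\kappa$. Cha, Lee and Yun [2] proved the sharp constant-step lower bound for general smooth sums.

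All of these lower bounds assume a constant step size. Ahn, Yun and Sra [1] asked for an extension to varying step sizes, and the recent survey [5] still lists only constant-step lower bounds for this setting. We show that the answer depends on the function class.

| Result | Step sizes | Error | Bound |
|---|---|---|---|
| ***$F$ quadratic*** | | | |
| Upper bound [17], for $K\gtrsim\kappa^2\log T$ | constant | distance | $\tilde O\big(\frac{\kappa^2}{T^2}+\frac{\kappa^2n^2}{T^3}\big)$ |
| Upper bound [1] | decaying | value | $\mathrm{poly}(\kappa)\big(\frac1{T^2}+\frac{n^2}{T^3}\big)$ |
| Both bounds [19], commuting quadratic $f_i$ | constant | value | $\tilde\Theta\big(\min\{\frac1T,\frac{\kappa}{T^2}+\frac{\kappa^2n^2}{T^3}\}\big)$ |
| **Theorem 1** | decaying | both | $O\big(\frac{\kappa}{T^2}+\frac{n^2}{T^3}\big)$ |
| **Theorem 2** | any in $[0,2/L]$ | both | $\Omega\big(\frac{\kappa}{T^2}+\frac{n^2}{T^3}\big)$ |
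| ***$F$ smooth and strongly convex*** | | | |
| Lower bound [17] | constant | distance | $\Omega\big(\frac n{T^2}\big)$ |
| Lower bound [2] | constant | value | $\Omega\big(\min\{\frac1T,\frac{\kappa n}{T^2}\}\big)$ |
| **Theorem 3** | any in $[0,\infty)$ | both | $\Omega\big(\min\{\frac1T,\frac{\kappa n}{T^2}\}\big)$ |

*Table 1. Last-iterate bounds, without initialization terms. Squared distance is in units of $\sigma^2/\mu^2$ and function value in units of $\sigma^2/\mu$ (see Section 3). The earlier results use uniform gradient or noise bounds in place of $\sigma$.*

**Our Contributions.** For quadratic $F$, we improve the two terms in the upper bound of [17] by factors of $\kappa$ and $\kappa^2$. We also remove its logarithmic factors and its assumptions of bounded gradients and iterates, and we relax its epoch requirement to $K\gtrsim1+\kappa/n+\log\kappa$. The new rate beats the constant-step lower bound of [19] by a factor of up to $\kappa^2$, and we prove a matching lower bound. For general smooth sums we show that no schedule achieves such a gain.

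The upper bound rests on an inequality for functions of a random permutation. It controls the noise of an entire epoch, even when the steps are of order $1/L$. The lower bounds first use two quadratic coordinates to force any competitive schedule to be regular near the end of the run. They then show that regular schedules accumulate a bias.

## 2 Related Work

The advantage of SGDo was established asymptotically in [7] and after finitely many epochs in [8, 15]. Sharper bounds for smooth sums appear in [1, 13, 14]. Li [11] extended the rate of [17] to objectives with a Lipschitz Hessian and possibly nonconvex components, with the same factor $\kappa^2$. Our upper bound does not cover that class. Liu [12] and Chen and Zhang [3] analyze steps of order $1/L$, up to logarithms, for smooth convex sums. Their noise terms improve on SGD only for steps below $1/(nL)$.

We build on several earlier ideas.

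- Comparing two runs that differ by a transposition is the coupling of [15], which is related to algorithmic stability [9]. Our Lemma 3(iii) is an energy estimate of the kind proved in [12, 15].
- Geometrically decaying stages improve the last iterate of SGD with replacement [6, 10].
- Lemma 2 is a permutation analogue of the classical $L^2$ bound for the Skorokhod integral [16]. See [4] for this calculus on product spaces.
- Balanced linear terms, and correlation between curvature and gradient noise, are used for lower bounds in [18, 19]. Turning fluctuations into bias with a piecewise quadratic is the idea of [17].

## 3 Preliminaries and Notation

A *schedule* is a deterministic sequence $\alpha_1,\dots,\alpha_T\ge0$, where $T=nK$. The *mass* of a set of iterations is the sum of their step sizes. The letters $c,C$ denote positive universal constants that may change between occurrences.

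**Assumption 1** (Components). Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** (Strong Convexity). $F$ is $\mu$-strongly convex with minimizer $x^*$. We write $\kappa=L/\mu$.

**Assumption 3** (Initialization and Noise). $\|x_0-x^*\|\le D$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\sigma^2$.

We use two standard facts about a convex $L$-smooth function $f$. The first is cocoercivity:
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$
The second is that $\|\nabla f\|^2\le2Lf$ if $f$ is nonnegative.

## 4 Optimal SGDo Rates for Ill-Conditioned Quadratics

This section needs one more assumption.

**Assumption 4.** $F$ is quadratic, with Hessian $H$.

As in [17], the individual components need not be quadratic.

Let $C_0\ge12$ be a universal constant, fixed in the proof, and suppose that
$$K\ge4\,(1+C_0\kappa/n+\log_2\kappa).\tag{1}$$
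Put $J=\lceil\log_2\kappa\rceil$ and $N=\big\lfloor \frac{K}{2(1+C_0\kappa/n)}\big\rfloor-2\ge0$. The schedule has stages $j=-N,\dots,J$. Stage $j$ has mass $h_j$ and consists of $m_j$ epochs with step size $\eta_j$, where
$$h_j=\frac{\min\{1,2^{-j}\}}{\mu},\qquad m_j\ge\max\Big\{\frac{C_0Lh_j}{n},\ \frac{K}{48}\,2^{-|j|/4}\Big\},\qquad \eta_j=\frac{h_j}{nm_j}.\tag{2}$$
The smallest admissible integers $m_j$ sum to at most $(N+2)(1+C_0\kappa/n)+J+K/4\le K$. We use these values and give the remaining epochs to stage $0$. The schedule depends only on $n,K,\mu,L$.

**Theorem 1.** *Under Assumptions 1–4 and condition (1), SGDo with schedule (2) satisfies*
$$\frac\mu2\,\mathbb E\|x_T-x^*\|^2\le\mathbb E F(x_T)-F(x^*)\le C\mu D^2e^{-c\min\{K,\,T/\kappa\}}+\frac{C\sigma^2}{\mu}\Big(\frac{\kappa}{T^2}+\frac{n^2}{T^3}\Big).$$

The noise term is the with-replacement rate $\sigma^2/(\mu T)$ multiplied by $\kappa/T+1/K^2$. For example, take $K=\kappa$ and $n\ge\kappa^2$. By [19], every constant step size has worst-case error $\Omega(\sigma^2/(\mu T))$ in function value. The noise term above is smaller by a factor of order $\kappa^2$.

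We outline the argument here and prove everything in Appendix A. In both places we normalize $x^*=0$ and $F(0)=0$.

### 4.1 Sketch of proof for Theorem 1

We compare each stage with gradient descent on $F$.

**Lemma 1.** *Run $m$ epochs with step size $\eta\le1/(12L)$ from a fixed point $y$, and let $h=nm\eta$. The final point is $(\mathrm{Id}-\eta H)^{nm}y+a+r$, where*
$$\mathbb E\|a\|^2\le4h\eta\sigma^2,\qquad\mathbb E\|H^{-1/2}a\|^2\le4n^2\eta^3\sigma^2,$$
$$\mathbb E\|r\|^2\le Ch\eta L\,\big(y^\top H(\mathrm{Id}+hH)^{-1}y+\eta\sigma^2\big).$$

Converting the second estimate to function value costs a factor $L^2$, which explains the $\kappa^2$ in the constant-step rate. In our schedule, each stage $j<J$ is followed by mass at least $h_j/2$. This damps the directions of curvature above $1/h_j$ and replaces $L^2$ by $h_j^{-2}$. The step sizes decay fast enough to pay for that factor.

### 4.2 Without-replacement noise adds up like independent noise

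Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$. For a vector-valued function $v(\pi)$, let $\tau_{st}v$ be its value after the entries in positions $s$ and $t$ are exchanged, with $\tau_{tt}v=v$. Define
$$\Delta_tv=\frac1n\sum_{s=1}^n(v-\tau_{st}v),\qquad\mathcal D(v)=\frac1{2n}\sum_{s<t}\mathbb E\|v-\tau_{st}v\|^2 .$$

**Lemma 2.** *For any functions $v_1,\dots,v_n$ of $\pi$, the sum $\sum_t\Delta_tv_t$ has mean zero and*
$$\mathbb E\Big\|\sum_t\Delta_tv_t\Big\|^2\le4\sum_t\mathcal D(v_t).$$

Now consider one epoch, with permutation $\pi$, fixed starting point $x_0$ and step size $\eta$. Write
$$b_i=\nabla f_i(0),\qquad g_t=\nabla f_{\pi(t)}(x_{t-1}),\qquad u_t=g_t-b_{\pi(t)}.$$
We have $\sum_ib_i=0$ and $\tau_{st}u_t=\nabla f_{\pi(s)}(\tau_{st}x_{t-1})-b_{\pi(s)}$. This gives the exact decomposition
$$g_t=Hx_{t-1}+b_{\pi(t)}+\Delta_tu_t+B_t,\qquad B_t=\frac1n\sum_s\big[\nabla f_{\pi(s)}(\tau_{st}x_{t-1})-\nabla f_{\pi(s)}(x_{t-1})\big].\tag{3}$$
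Let $U=\frac1n\sum_t\mathbb E\|u_t\|^2$ and $\Gamma=\frac1n\sum_t\mathbb E\|g_t\|^2$, so that $\Gamma\le2\sigma^2+2U$.

**Lemma 3.** *If $\eta\le1/(12L)$, then:*

*(i) $\sum_t\mathcal D(u_t)\le n(2U+6\eta L\Gamma)$;*

*(ii) $\mathbb E\|H^{-1/2}B_t\|^2\le8L\eta^2\Gamma$ for every $t$;*

*(iii) for every fixed $z$,*
$$\mathbb E\|x_n-z\|^2+\frac{n\eta}{2L}U\le\|x_0-z\|^2+n\eta\,z^\top Hz+8n\eta^2\sigma^2 .$$

None of these bounds requires $n\eta L$ to be small. This is what allows fewer than $\kappa$ epochs.

## 5 Lower Bounds for General Step Sizes

Fix $n\ge4$, $K\ge1$, and positive $\mu,L,\sigma,D$ with $\kappa\ge16$. In both theorems the instance is chosen before the schedule.

**Theorem 2.** *There is an instance of Assumptions 1–4, with quadratic components in dimension at most five, such that every schedule with $\max_t\alpha_t\le2/L$ satisfies*
$$\mathbb E\|x_T-x^*\|^2\ge c\min\Big\{D^2,\ \frac{\sigma^2}{\mu^2}\Big(\frac\kappa{T^2}+\frac{n^2}{T^3}\Big)\Big\}.$$
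*With the term $\kappa/T^2$ omitted, the bound holds for every schedule.*

Theorems 1 and 2 immediately give the minimax rate.

**Corollary 1.** *Let $\mathcal R=\frac{\sigma^2}{\mu^2}\big(\frac\kappa{T^2}+\frac{n^2}{T^3}\big)$. Suppose that $D^2\ge\mathcal R$ and $K\ge C(1+\kappa/n)\log(\kappa D^2/\mathcal R)$. Among schedules with steps at most $2/L$, the optimal worst-case error under Assumptions 1–4 is $\Theta(\mathcal R)$ in squared distance and $\Theta(\mu\mathcal R)$ in function value.*

Without Assumption 4, varying the step size does not beat the constant-step lower bound.

**Theorem 3.** *There is a five-dimensional instance of Assumptions 1–3 such that every schedule satisfies*
$$\mathbb E\|x_T-x^*\|^2\ge c\min\Big\{D^2,\ \frac{\sigma^2}{\mu^2T},\ \frac{\sigma^2}{\mu^2}\cdot\frac{\kappa n}{T^2}\Big\}.$$

The second term is the rate of SGD with replacement. The third is attained for $K\gtrsim\kappa$, up to logarithms, by [14]. Strong convexity gives the corresponding bound in function value, which matches [13] in the same regime.

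We now describe the constructions. Multiplying the components by a constant, and replacing $f_i(x)$ by $s^2f_i(x/s)$, we may assume that $\mu=1$ and $\sigma^2=3$.

Let $\lfloor n/2\rfloor$ of the numbers $\epsilon_i$ equal $1$, let as many equal $-1$, and let one equal $0$ if $n$ is odd. Both instances contain the block
$$\tfrac12z^2+\tfrac12y^2+(y')^2+\epsilon_i(y+y'),\qquad(z_0,y_0,y_0')=(D,0,0).\tag{4}$$
If the total mass is at most $1/2$, then $z_T\ge D/2$ and both theorems hold. *From now on, assume that the total mass exceeds $1/2$.*

Define
$$P_t=\prod_{s>t}(1-\alpha_s),\qquad P_t'=\prod_{s>t}(1-2\alpha_s),\qquad w_t=\alpha_tP_t,\qquad w_t'=\alpha_tP_t'.$$
Then $y_T=-\sum_tw_t\epsilon_{i_t}$ and $y_T'=-\sum_tw'_t\epsilon_{i_t}$. Distinct signs in one epoch have correlation $-1/(n-1)$, and $\sum_i\epsilon_i^2\ge n-1$. Hence
$$V:=\mathbb E\big[y_T^2+(y_T')^2\big]\ge\sum_t\big[(w_t-\bar w_t)^2+(w_t'-\bar w_t')^2\big],\tag{5}$$
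where a bar denotes the average over the epoch containing $t$. If $V$ is small, the schedule must be regular in the following sense.

**Lemma 4.** *Suppose that $V\le\delta/T$, where $\delta$ is smaller than a suitable universal constant.*

*(a) There is $\ell\ge0$ such that $\alpha_t\le1/32$ for $t>\ell$, and*
$$\sum_{t>\ell}\alpha_t>\tfrac12,\qquad\sum_{t\le\ell}|w_t|\le C\delta^{1/6}\le1 .$$

*(b) Let $W$ be the shortest final interval of iterations with mass at least $1/8$. Then $W$ contains disjoint intervals, called cells, of total mass at least $1/32$. Each cell $I$ lies in one epoch, has at most $\lceil n/2\rceil$ iterations, and has mass $h_I\ge1/(64K)$. It splits into an initial part $I_1$ and a final part $I_2$, each of mass at least $h_I/8$.*

For Theorem 2 we add a block in which the Hessians are correlated with the gradient noise. For Theorem 3 we add the block
$$\tfrac12(u^2+v^2)+\psi(\sqrt\lambda\,u-v)+\psi(-\sqrt\lambda\,u-v)+\epsilon_iu,\qquad(u_0,v_0)=(0,0),\tag{6}$$
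where
$$\psi'(s)=\min\{\max\{s,0\},\theta\},\qquad\lambda=\frac{\min\{\kappa,K\}}4,\qquad\theta=\frac{2^{-18}\sqrt\lambda}{K\sqrt n}.$$
A fluctuation of $u$ of either sign pushes $v$ upward. The curvature in $v$ is only of order one, so a short final phase of small steps cannot remove the resulting bias. The cap on $\psi'$ limits the effect of very large earlier steps. The proofs are in Appendices B and C.

### 5.1 Discussion on possible improvements

The lower bounds concern the last iterate. By conditioning, they also apply to random schedules that are independent of the permutations. They do not cover step sizes that adapt to observed gradients.

The term $\kappa/T^2$ in Theorem 2 is proved only for steps at most $2/L$. Its proof also uses the fact that $\sigma$ bounds the noise in mean square rather than uniformly. Finally, we do not claim that the exponential term in Theorem 1 is optimal.

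## 6 Conclusions and Future Work

For quadratic objectives, the need for order $\kappa$ epochs before SGDo beats SGD comes from using a constant step size. For general smooth objectives it persists under every schedule. The optimal dependence on $\kappa$ in between, for objectives with a Lipschitz Hessian, remains open. Lemma 2 and Lemma 3(i) do not use Assumption 4, so they may be useful there.

## References

[1] K. Ahn, C. Yun, S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.

[2] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.

[3] Z. Chen, Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444.

[4] L. Decreusefond, H. Halconruy. Malliavin and Dirichlet structures for independent random variables. Stochastic Processes and their Applications, 2019.

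[5] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[6] R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.

[7] M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Why random reshuffling beats stochastic gradient descent. Mathematical Programming, 2021.

[8] J. HaoChen, S. Sra. Random shuffling beats SGD after finite epochs. ICML, 2019.

[9] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[10] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.

[11] J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.

[12] Z. Liu. Random reshuffling dominates stochastic gradient descent. COLT, 2026.

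[13] Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.

[14] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

[15] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.

[16] D. Nualart. The Malliavin Calculus and Related Topics. Springer, 2006.

[17] S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.

[18] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.

[19] I. Safran, O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.

## Appendix A. Proof of Theorem 1

Rescale so that $\mu=1$ and $L=\kappa$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Until $C_0$ is fixed, the constants $C$ do not depend on it.

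Let $y_j$ be the starting point of stage $j$, and let $y_{J+1}=x_T$. Apply Lemma 1 conditionally on each $y_j$ and unroll:
$$y_j=\Pi_{-N-1,j}\,x_0+\sum_{i=-N}^{j-1}\Pi_{i,j}(a_i+r_i),\qquad\Pi_{i,j}=\prod_{i<l<j}(\mathrm{Id}-\eta_lH)^{nm_l}.\tag{7}$$

**Step 1: deterministic estimates.** Put $\omega_j=e^{\min\{j,0\}/2}$, $G_j=H(\mathrm{Id}+h_jH)^{-1}$ and $h_{-N-1}=1$. We claim that, for $i\ge-N-1$ and $p\in\{\frac12,1\}$,
$$\|G_j^{1/2}\Pi_{i,j}\|\le Ch_i^{-1/2}\frac{\omega_i^2}{\omega_j^2}\quad(i<j\le J),\qquad\|H^p\Pi_{i,J+1}\|\le Ch_i^{-p}\omega_i^2\quad(i\le J).\tag{8}$$
When the product is empty, these follow from $\|G_{i+1}\|\le2/h_i$ and $\|H\|\le1/h_J$.

Otherwise $0\preceq\Pi_{i,j}\preceq e^{-sH}$, where $s=\sum_{i<l<j}h_l$ satisfies $s\ge h_i/2$ and $e^{-s}\le e\,\omega_i^2/\omega_j^2$. Every eigenvalue $\lambda\ge1$ of $H$ satisfies
$$\lambda^pe^{-s\lambda}\le\lambda^pe^{-h_i\lambda/2}\,e^{-(s-h_i/2)}\le Ch_i^{-p}e^{-s}.$$
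Since $G_j\preceq H$, this proves (8).

By (2), $\eta_iL\le1/C_0$ and $\eta_i\le48h_i2^{|i|/4}/T$. By (1), $T\ge4C_0L$, so $\eta_iL\le12\cdot2^{-3i/4}/C_0$ for $i\ge0$. Summing geometric series separately over $i<0$ and $i\ge0$ gives
$$\sum_i\omega_i\sqrt{\eta_i}\le\frac C{\sqrt T},\qquad\sum_i\frac{\omega_i^2\eta_i^{3/2}}{h_i}\le\frac C{T^{3/2}},\qquad\sum_{i<j}\frac{\omega_i}{\omega_j}\sqrt{\eta_iL}\le\frac C{\sqrt{C_0}}.\tag{9}$$

**Step 2: a coarse bound at every stage.** Let $Z=\max_{j\le J}\omega_j\|G_j^{1/2}y_j\|_{L^2}$. Lemma 1 gives
$$\|a_i\|_{L^2}\le2\sqrt{h_i\eta_i}\,\sigma,\qquad\|r_i\|_{L^2}\le C\sqrt{h_i\eta_iL}\,\big(Z/\omega_i+\sqrt{\eta_i}\,\sigma\big).\tag{10}$$
Combining (7), (8) and (10),
$$\omega_j\|G_j^{1/2}y_j\|_{L^2}\le Ce^{-N/2}D+C\sum_{i<j}\frac{\omega_i}{\omega_j}\big(\omega_i\sqrt{\eta_i}\,\sigma+\sqrt{\eta_iL}\,Z\big).$$
By (9), $Z\le C(e^{-N/2}D+\sigma/\sqrt T)+CZ/\sqrt{C_0}$. Fix $C_0$ so that the last term is at most $Z/2$. Then
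$$Z\le C\big(e^{-N/2}D+\sigma/\sqrt T\big).$$

**Step 3: the last iterate.** Use (7) with $j=J+1$. Apply (8) with $p=1$ to $H^{-1/2}a_i$, and with $p=\frac12$ to $x_0$ and $r_i$:
$$\|H^{1/2}x_T\|_{L^2}\le Ce^{-N}D+Cn\sigma\sum_i\frac{\omega_i^2\eta_i^{3/2}}{h_i}+C\sum_i\omega_i\sqrt{\eta_iL}\,\big(Z+\omega_i\sqrt{\eta_i}\,\sigma\big).$$
By (9), Step 2 and $L\le T$, the right side is at most
$$C\Big(e^{-N/2}D+\frac{n\sigma}{T^{3/2}}+\frac{\sqrt L\,\sigma}T\Big).$$
Finally, $F(x)=\frac12\|H^{1/2}x\|^2$ and $N\ge c\min\{K,T/\kappa\}-3$. Squaring and undoing the rescaling proves the theorem. ∎

### A.1 Proof of Lemma 1

Let $Q=\mathrm{Id}-\eta H$ and number the iterations of the stage $1,\dots,nm$. Each $\Delta_t$ acts on the permutation of the epoch containing $t$. By (3), the final point is $Q^{nm}y+a+r'+r''$, where
$$a=-\eta\sum_tQ^{nm-t}b_{i_t},\qquad r'=-\eta\sum_tQ^{nm-t}\Delta_tu_t,\qquad r''=-\eta\sum_tQ^{nm-t}B_t.$$
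In $a$ and in $r'$, the contribution of each epoch has mean zero given the earlier epochs. These contributions are therefore orthogonal.

**The term $a$.** We have $\Delta_tb_{\pi(t)}=b_{\pi(t)}$ and $\mathcal D(b_{\pi(t)})=\frac1n\sum_i\|b_i\|^2$. Lemma 2 and $\|Q\|\le1$ give $\mathbb E\|a\|^2\le4nm\eta^2\sigma^2$.

For the second bound, work in an eigenbasis of $H$. Fix a coordinate with eigenvalue $\lambda$, let $q=1-\eta\lambda$, and let $\sigma_\lambda^2$ be the mean square of that coordinate of the $b_i$. Since $\sum_ib_i=0$, the weights $q^{n-t}$ inside an epoch may be replaced by $q^{n-t}-1$. By Lemma 2, this coordinate of $a$ has second moment at most
$$\frac{4n\eta^2(1-q^n)^2\sigma_\lambda^2}{1-q^{2n}}\le4n\eta^2(1-q^n)\sigma_\lambda^2\le4n^2\eta^3\lambda\sigma_\lambda^2 .$$
Divide by $\lambda$ and sum over the coordinates.

**The term $r=r'+r''$.** Let $\bar U$ and $\bar\Gamma$ be the averages of $\mathbb E\|u_t\|^2$ and $\mathbb E\|g_t\|^2$ over the stage. Lemmas 2 and 3(i) give
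$$\mathbb E\|r'\|^2\le4h\eta\,(2\bar U+6\eta L\bar\Gamma).$$
In each eigendirection, $\eta\sum_{k\ge0}q^{2k}\le1/\lambda$. By Cauchy–Schwarz in each coordinate and Lemma 3(ii),
$$\mathbb E\|r''\|^2\le\eta\sum_t\mathbb E\|H^{-1/2}B_t\|^2\le8hL\eta^2\bar\Gamma .$$
Since $\bar\Gamma\le2\sigma^2+2\bar U$, we obtain $\mathbb E\|r\|^2\le Ch\eta(\bar U+\eta L\sigma^2)$.

It remains to bound $\bar U$. Sum Lemma 3(iii) over the epochs with $z=(\mathrm{Id}+hH)^{-1}y$:
$$\frac h{2L}\bar U\le\|y-z\|^2+hz^\top Hz+8h\eta\sigma^2=h\,y^\top H(\mathrm{Id}+hH)^{-1}y+8h\eta\sigma^2 .$$
Substituting this bound finishes the proof. ∎

### A.2 Proof of Lemma 2

Use the inner product $(v,v')=\mathbb E\langle v,v'\rangle$. Each $\tau_{st}$ is a self-adjoint involution that preserves the mean. Hence $0\preceq\Delta_t\preceq2\,\mathrm{Id}$, and $\phi=\sum_t\Delta_tv_t$ has mean zero. Let
$$\mathcal L=\frac12\sum_t\Delta_t=\frac1n\sum_{s<t}(\mathrm{Id}-\tau_{st}),\qquad\text{so that}\qquad\mathcal D(v)=(v,\mathcal Lv).$$
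Conjugation permutes the transpositions, so $\mathcal L$ commutes with every $\Delta_t$. The kernel of $\mathcal L$ consists of the constants, because transpositions generate the symmetric group. We can therefore write $\phi=\mathcal L^{1/2}\chi$. Then
$$(\phi,\phi)=\sum_t(\Delta_t\chi,\mathcal L^{1/2}v_t)\le\Big(\sum_t(\chi,\Delta_t^2\chi)\Big)^{1/2}\Big(\sum_t\mathcal D(v_t)\Big)^{1/2}.$$
Since $\Delta_t^2\preceq2\Delta_t$, we have $\sum_t(\chi,\Delta_t^2\chi)\le4(\chi,\mathcal L\chi)=4(\phi,\phi)$. The lemma follows. ∎

### A.3 Proof of Lemma 3

**(i)** Fix $s<t$. Put $\delta_k=x_k-\tau_{st}x_k$ and $\xi_k=\|g_k-\tau_{st}g_k\|$. For $k\notin\{s,t\}$ both runs use the same component. Hence $\xi_k=\|u_k-\tau_{st}u_k\|$, and cocoercivity gives
$$\|\delta_k\|^2\le\|\delta_{k-1}\|^2-\frac\eta L\,\xi_k^2 .$$
The runs agree before step $s$. Therefore $\|\delta_{t-1}\|\le\|\delta_s\|=\eta\xi_s$ and $\|\delta_t\|\le\eta(\xi_s+\xi_t)$. Telescoping over $s<k<t$ and over $k>t$,
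$$\sum_{k\ne s,t}\|u_k-\tau_{st}u_k\|^2\le\frac L\eta\big(\|\delta_s\|^2+\|\delta_t\|^2\big)\le3\eta L(\xi_s^2+\xi_t^2).$$
Every function $v$ satisfies $\mathbb E\|v-\tau_{st}v\|^2\le4\mathbb E\|v\|^2$. Consequently,
$$\sum_{k=1}^n\mathbb E\|u_k-\tau_{st}u_k\|^2\le\sum_{k\in\{s,t\}}\big(4\mathbb E\|u_k\|^2+12\eta L\,\mathbb E\|g_k\|^2\big).$$
Summing over $s<t$ and dividing by $2n$ proves (i).

For $s\ge t$ we have $\tau_{st}x_{t-1}=x_{t-1}$. The bound on $\delta_{t-1}$ thus also gives
$$\frac1n\sum_s\mathbb E\|\tau_{st}x_{t-1}-x_{t-1}\|^2\le4\eta^2\Gamma.\tag{11}$$

**(ii)** Fix $\pi$, and write $x=x_{t-1}$ and $d_s=\tau_{st}x_{t-1}-x$. The functions
$$\varphi_s(z)=f_{\pi(s)}(x+z)-f_{\pi(s)}(x)-\langle\nabla f_{\pi(s)}(x),z\rangle$$
are convex and nonnegative, and their average is $\frac12z^\top Hz$. By convexity and smoothness,
$$\varphi_s(z)\ge\langle\nabla\varphi_s(d_s),z-d_s\rangle\ge\langle\nabla\varphi_s(d_s),z\rangle-L\|d_s\|^2 .$$
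The average of the vectors $\nabla\varphi_s(d_s)$ is $B_t$. Averaging over $s$ with $z=H^{-1}B_t$ gives $\|H^{-1/2}B_t\|^2\le\frac{2L}n\sum_s\|d_s\|^2$. Now apply (11).

**(iii)** The functions $\phi_i(x)=f_i(x)-f_i(0)-\langle b_i,x\rangle$ are convex and nonnegative, with average $F$. Since $u_t=\nabla\phi_{\pi(t)}(x_{t-1})$,
$$\langle u_t,x_{t-1}-z\rangle\ge\phi_{\pi(t)}(x_{t-1})-\phi_{\pi(t)}(z)\ge\frac{\|u_t\|^2}{2L}-\phi_{\pi(t)}(z).$$
By invariance under transpositions, $\sum_ib_i=0$ and (11),
$$\big|\mathbb E\langle b_{\pi(t)},x_{t-1}-z\rangle\big|=\Big|\frac1n\sum_s\mathbb E\langle b_{\pi(s)},\tau_{st}x_{t-1}-x_{t-1}\rangle\Big|\le2\eta\sigma\sqrt\Gamma .$$
Expanding $\|x_t-z\|^2$ and summing over $t$ gives
$$\mathbb E\|x_n-z\|^2+\frac{n\eta}LU\le\|x_0-z\|^2+n\eta\,z^\top Hz+n\eta^2\big(4\sigma\sqrt\Gamma+\Gamma\big).$$
Finally, $4\sigma\sqrt\Gamma+\Gamma\le2\sigma^2+3\Gamma\le8\sigma^2+6U$, and $6\eta\le1/(2L)$. ∎

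## Appendix B. Proof of Theorem 2

Fix a universal $\delta$ for which Lemma 4 holds. If all steps are at most $2/\kappa$, then $T>\kappa/4$, because the total mass exceeds $1/2$. In that case $\kappa/T^2\le4/T$. Also, $n^2/T^3\le1/T$ always. So both claims hold if $V>\delta/T$.

We may therefore assume the conclusions of Lemma 4. The mass of $W$ is at most $5/32$, and so
$$P_{t-1}\ge\tfrac34,\quad P'_{t-1}\ge\tfrac12\quad(t\in W),\qquad\sum_{\text{cells}}h_I^2\ge\frac cK,\qquad\sum_{\text{cells}}h_I^4\ge\frac c{K^3}.\tag{12}$$

**The term $n^2/T^3$.** For $t\in W$, let $R_t=P_t'/P_t\in[\frac12,1]$. Then
$$R_t-R_{t-1}=\frac{R_t\alpha_t}{1-\alpha_t}\ge\frac{\alpha_t}2 .$$
Fix a cell $I$. Let $m$ and $m'$ be the averages of $w_t$ and $w_t'$ over $I$, let $\rho=m'/m\le1$, and put
$$V_I=\sum_{t\in I}\big[(w_t-m)^2+(w_t'-m')^2\big].$$
By (5), $V\ge\sum_IV_I$. The identity $w_t(R_t-\rho)=(w_t'-m')-\rho(w_t-m)$ and Cauchy–Schwarz give $\sum_{t\in I}w_t|R_t-\rho|\le\sqrt{2nV_I}$. Hence, with all indices in $I$,
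$$h_I\sqrt{2nV_I}\ \ge\ \sum_{s<t}w_sw_t(R_t-R_s)\ \ge\ c\sum_{s<j\le t}\alpha_s\alpha_j\alpha_t\ \ge\ ch_I^3 .$$
The last step keeps only the terms with $s\in I_1$ and $j,t\in I_2$. Thus $V_I\ge ch_I^4/n$, and (12) gives $V\ge cn^2/T^3$. This argument uses no upper bound on the schedule.

**The term $\kappa/T^2$.** Suppose now that all steps are at most $2/\kappa$. Matrix products below have later iterations on the left.

**Lemma 5.** *There are matrices $0\preceq A_i\preceq\frac\kappa4\mathrm{Id}$ of size one or two and a coordinate vector $\mathbf e$, depending only on $n$ and $\kappa$, with the following properties. The average $\bar A$ satisfies $\bar A\succeq\mathrm{Id}$ and $\bar A\mathbf e=\mathbf e$. For each interval $I$ inside an epoch, $\mathbb E\prod_{t\in I}(\mathrm{Id}-\alpha_tA_{i_t})$ is diagonal, and its entry $M_I$ in direction $\mathbf e$ satisfies*
$$0\le M_I\le P_I:=\prod_{t\in I}(1-\alpha_t).$$
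*If $I$ has mass at most $1/4$, then $M_I\le P_I-\frac\kappa{32n}E_I$, where $E_I=\sum_{s<t,\ s,t\in I}\alpha_s\alpha_t$.*

Add to (4) the block $\frac12v^\top A_iv-\kappa^{-1/2}\mathbf e^\top v$. Start it at the minimizer $v^*=\kappa^{-1/2}\mathbf e$ of its average. Its gradient variance at $v^*$ is at most $\frac1{\kappa n}\sum_i\|A_i\mathbf e\|^2\le\frac14$, so Assumptions 1–4 hold.

Let $M_t=\mathbf e^\top\mathbb E\big[\prod_{s>t}(\mathrm{Id}-\alpha_sA_{i_s})\big]\mathbf e$. Unrolling the iteration and using $1=P_0+\sum_t\alpha_tP_t$,
$$\sqrt\kappa\;\mathbb E\,\mathbf e^\top(v^*-v_T)=(P_0-M_0)+\sum_t\alpha_t(P_t-M_t).\tag{13}$$
Cut the interval $(t,T]$ at the epoch boundaries. By independence and diagonality, $M_t$ is the product of the numbers $M_I$ over the pieces. So every term in (13) is nonnegative.

Let $W_0$ be the shortest interval immediately preceding $W$ with mass at least $1/32$. By Lemma 4(a) it exists, and $W_0\cup W$ has mass less than $1/4$. For $t\in W_0$, every piece of $(t,T]$ therefore satisfies $M_I\le P_Ie^{-\kappa E_I/(32n)}$.

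Each cell lies in one piece and satisfies $E_I\ge h_I^2/64$. By (12) and $\kappa/T\le4$,
$$P_t-M_t\ge\tfrac34\big(1-e^{-c\kappa/T}\big)\ge c\kappa/T\qquad(t\in W_0).$$
Thus (13) is at least $c\kappa/T$. Jensen's inequality gives $\mathbb E\|v_T-v^*\|^2\ge c\kappa/T^2$. ∎

### B.1 Proof of Lemma 4

**(a)** If no step exceeds $1/32$, take $\ell=0$. Otherwise, let $\ell$ be the last iteration whose step does. Choose $s\in\{\ell-1,\ell\}$ so that $s$ and $s+1$ lie in the same epoch. By (5), both
$$w_{s+1}-w_s=P_{s+1}(\alpha_{s+1}-\alpha_s+\alpha_s\alpha_{s+1})\quad\text{and}\quad w'_{s+1}-w'_s=P'_{s+1}(\alpha_{s+1}-\alpha_s+2\alpha_s\alpha_{s+1})$$
have absolute value at most $\sqrt{2\delta}$. One of the two expressions in parentheses has absolute value at least $c$, because
$$\tfrac1{32}<\max\{\alpha_s,\alpha_{s+1}\}\le|\alpha_{s+1}-\alpha_s|+\sqrt{\alpha_s\alpha_{s+1}} .$$
All steps after $s+1$ are at most $1/32$, so $0<P_{s+1}^3\le P'_{s+1}\le P_{s+1}$. It follows that $P_{s+1}\le C\delta^{1/6}$. With $k=\min\{\ell+2,T\}$,
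$$P_\ell\le P_k\le2P_{s+1}\le C\delta^{1/6}.$$
In particular, $\sum_{t>\ell}\alpha_t\ge1-P_\ell>1/2$ for small $\delta$.

Now set
$$S=\sum_{t\le k}|w_t|,\qquad S'=\sum_{t:\,\alpha_t>1}|w_t|,\qquad E=\sum_t|w_t-\bar w_t|\le\sqrt{TV}\le\sqrt\delta .$$
We have $w_t=P_t-P_{t-1}$. The difference $|P_t|-|P_{t-1}|$ equals $|w_t|$ when $\alpha_t\le1$, and it is at least $-|w_t|$ in general. Summing over $t\le k$ gives $S\le P_k+2S'$.

Consider an iteration $t$ with $\alpha_t>1$. If it is not the first of its epoch, then $w_tw_{t-1}\le0$, so $|w_t|\le|w_t-w_{t-1}|$. If it is the first, then $t+1$ and $t+2\le k$ lie in the same epoch, and
$$3|w_t|\le|w_t|+|w_{t+1}|+|w_{t+2}|+|w_t-w_{t+1}|+|w_t-w_{t+2}| .$$
Summing these bounds gives $S'\le S/3+3E$. Hence $S\le3P_k+18E\le C\delta^{1/6}$.

**(b)** By (a), $W$ has mass at most $5/32$, so $\frac34\alpha_t\le w_t\le\alpha_t$ on $W$. Split every epoch into halves of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and intersect them with $W$. This gives at most $2K$ intervals. We discard three kinds.

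1. An interval with a single iteration. Since $n\ge4$, only the first interval can be of this kind, and its mass is at most $1/32$.
2. Intervals of mass less than $1/(64K)$. Their total mass is at most $1/32$.
3. Remaining intervals $I$ in which one step exceeds $\frac34h_I$. Two weights in such an interval differ by at least $\frac9{16}h_I-\frac14h_I$. By (5), these intervals satisfy $\sum h_I^2\le CV$. Their total mass is thus at most $C\sqrt{KV}\le1/32$.

The surviving intervals are the cells, and their total mass is at least $1/32$. In a cell, let $I_1$ be the shortest initial part of mass at least $h_I/8$. Its mass is at most $7h_I/8$, so the rest of the cell can serve as $I_2$. ∎

### B.2 Proof of Lemma 5

Set the step sizes outside $I$ to zero and work with the whole epoch. Let $h$ be the mass of $I$.

**Case 1: $n\le\kappa/8$.** Let $\zeta_\pm=(\pm\sqrt{\kappa/8},\sqrt{n/2})^\top$. Take $A_1=\zeta_+\zeta_+^\top$, $A_2=\zeta_-\zeta_-^\top$, $A_i=0$ for $i>2$, and $\mathbf e=(0,1)^\top$. Then $\|A_i\|\le\kappa/4$ and $\bar A=\mathrm{diag}(\kappa/(4n),1)$.

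Conjugation by $\mathrm{diag}(-1,1)$ exchanges $A_1$ and $A_2$, so the expected product is diagonal. If these two components occupy positions $s$ and $t$, the entry in direction $\mathbf e$ is
$$1-\frac n2(\alpha_s+\alpha_t)-\frac n2\Big(\frac\kappa8-\frac n2\Big)\alpha_s\alpha_t\ \ge\ 1-\frac14-\frac1{32}>0 .$$
Averaging over the positions,
$$M_I=1-h-\frac{\kappa/8-n/2}{n-1}E_I\le P_I-\frac\kappa{16n}E_I .$$

**Case 2: $n>\kappa/8$.** Work in dimension one. Let $p=\lceil4n/\kappa\rceil/n$, so that $4/\kappa\le p\le8/\kappa\le1/2$. Take $A_i=1/p$ for $i\le pn$ and $A_i=0$ otherwise.

Let $\xi_t$ indicate that position $t$ holds a nonzero $A_i$. Put $\Pi_t=\prod_{s\le t}(1-\alpha_s\xi_s/p)$, whose factors all lie in $[\frac12,1]$. Since $p=\frac1n\sum_s\xi_s$,
$$\mathbb E\Pi_t=(1-\alpha_t)\mathbb E\Pi_{t-1}-\frac{\alpha_t}{np}\sum_s\mathbb E[(\xi_t-\xi_s)\Pi_{t-1}].$$
Exchanging positions $s$ and $t$ shows that the terms with $s\ge t$ vanish. For $s<t$, the same exchange gives
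$$\mathbb E[\xi_s(1-\xi_t)\Pi_{t-1}]=(1-\alpha_s/p)\,\mathbb E[\xi_t(1-\xi_s)\Pi_{t-1}].$$
Therefore
$$\mathbb E\Pi_t=(1-\alpha_t)\mathbb E\Pi_{t-1}-\frac{\alpha_t}{np^2}\sum_{s<t}\alpha_s\,\mathbb E[\xi_t(1-\xi_s)\Pi_{t-1}],\tag{14}$$
which proves $0\le M_I\le P_I$.

Suppose that $h\le1/4$. The event $\{\xi_t=1,\xi_s=0\}$ has probability at least $p(1-p)\ge p/2$. Given this event, every other $\xi_j$ has mean $(pn-1)/(n-2)\le p$, so $\Pi_{t-1}$ has conditional mean at least $1-h\ge3/4$. Each expectation in the sum in (14) is thus at least $3p/8$. Unrolling (14) gives
$$M_I\le P_I-\frac34\cdot\frac3{8np}E_I\le P_I-\frac\kappa{32n}E_I .\qquad∎$$

## Appendix C. Proof of Theorem 3

Take the sum of the blocks (4) and (6). Each component of (6) is $1$-strongly convex and has smoothness constant at most $\max\{1+2\lambda,3\}\le\kappa$. The average is minimized at the origin, where the total gradient variance is at most $3$. So Assumptions 1–3 hold.

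Let $\delta$ be a small universal constant, chosen at the end. If $V>\delta/T$, we are done. Otherwise Lemma 4 and (12) apply.

**Step 1: the dynamics.** The updates are
$$u_t=(1-\alpha_t)u_{t-1}-\alpha_t(\epsilon_{i_t}+\zeta_t),\qquad v_t=(1-\alpha_t)v_{t-1}+\alpha_tp_t,$$
where $|\zeta_t|\le\sqrt\lambda\,\theta\le1/(8\sqrt n)$ and
$$p_t=\psi'(\sqrt\lambda\,u_{t-1}-v_{t-1})+\psi'(-\sqrt\lambda\,u_{t-1}-v_{t-1})\in[0,2\theta].$$
Multiplying by $P_t$ and telescoping gives, for $s<t$,
$$P_tv_t=\sum_{j\le t}w_jp_j,\qquad P_{t-1}u_{t-1}-P_{s-1}u_{s-1}=-\sum_{j=s}^{t-1}w_j(\epsilon_{i_j}+\zeta_j).\tag{15}$$
For $j>\ell$ the weights $w_j$ are nonnegative and sum to at most $1$. By Lemma 4(a), $\sum_j|w_j|\le2$. Hence $|v_{t-1}|\le6\theta$ for $t\in W$, and
$$\sqrt\lambda\,|u_{t-1}|\ge7\theta\quad\Longrightarrow\quad p_t\ge\theta\qquad(t\in W).\tag{16}$$

**Step 2: anticoncentration.** Fix a cell $I$. Let $I_0$ consist of those $s\in I_1$ for which $\{j\in I_1:j\ge s\}$ has mass at least $h_I/16$. The mass of $I_1\setminus I_0$ is less than $h_I/16$, so $I_0$ has mass at least $h_I/16$.

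Fix $s\in I_0$ and $t\in I_2$. With sums over $s\le j<t$, put
$$X=\sum w_j\epsilon_{i_j},\qquad S^2=\sum w_j^2,\qquad m=\sum w_j\ge\frac34\cdot\frac{h_I}{16}\ge\frac3{2^{12}K}.$$
The signs are negatively correlated and the weights are nonnegative, so $\mathbb EX^2\le S^2$.

The sums have at most $n/2$ terms. We can therefore pair each position $j\in[s,t)$ with a distinct position $j'\notin[s,t)$ of the same epoch. Exchanging each pair independently with probability $1/2$ preserves the law of the permutation. So $X$ has the same law as $X_0+\sum\chi_jw_jZ_j$, where $X_0$ and $Z_j=|\epsilon_{i_j}-\epsilon_{i_{j'}}|/2$ are functions of the permutation, and the $\chi_j$ are uniform signs independent of it and of each other. Moreover, $\mathbb EZ_j\ge\mathbb EZ_j^2\ge1/2$.

Khintchine's inequality and symmetry give $\mathbb E|b+\sum c_j\chi_j|\ge(\frac12\sum c_j^2)^{1/2}$ for all real $b,c_j$. Combining this with Jensen's inequality,
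$$\mathbb E|X|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum w_j^2Z_j^2\Big)^{1/2}\ge\frac S{2\sqrt2}\ge\frac m{2\sqrt n}.$$
The Paley–Zygmund inequality now yields
$$\Pr\Big(|X|\ge\frac m{4\sqrt n}\Big)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac1{32}.$$
On this event, (15) gives
$$|u_{s-1}|+|u_{t-1}|\ge\frac m{8\sqrt n}\ge\frac{24\,\theta}{\sqrt\lambda}.$$
By (16), $\mathbb Ep_s+\mathbb Ep_t\ge\theta/32$.

**Step 3: accumulating the bias.** The last inequality holds for every $s\in I_0$ and $t\in I_2$. Hence $\mathbb Ep_j\ge\theta/64$ throughout $I_0$ or throughout $I_2$. In either case,
$$\sum_{j\in I}w_j\,\mathbb Ep_j\ge\frac34\cdot\frac{h_I}{16}\cdot\frac\theta{64}\ge2^{-11}h_I\theta .$$
The cells have total mass at least $1/32$, and all other terms with $j>\ell$ are nonnegative. By (15) and Lemma 4(a),
$$\mathbb Ev_T\ge2^{-16}\theta-2\theta\sum_{j\le\ell}|w_j|\ge\big(2^{-16}-C\delta^{1/6}\big)\theta .$$
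Choose $\delta$ so that the right side is at least $2^{-17}\theta$. Then
$$\mathbb E\|x_T-x^*\|^2\ge(\mathbb Ev_T)^2\ge c\,\frac{\min\{\kappa,K\}}{nK^2}=c\min\Big\{\frac{\kappa n}{T^2},\frac1T\Big\}.\qquad∎$$
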